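# The Optimal Soft-to-Hard Gap in Overparameterized Mixture-of-Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a regular hard router by a softmax at temperature $\tau$ changes the population squared risk by $O(\tau)$ (Rastegar, 2026). We determine how much of this gap can be removed by enlarging and refitting the soft model. The teacher is a hard-routed mixture of polynomial experts. The student has affine logits with slopes of norm at most one, and at most $K$ experts of size at most $B$. At low temperature and for large budgets, the best excess risk is

$$(\mathcal J_*+o(1))\,\frac{\tau}{\min\{\log K,\ \log\log B\}},$$

where $\mathcal J_*$ is the minimum of an explicit interface energy over convex functions. Halving the temperature is therefore worth as much as squaring both $K$ and $\log B$. The lower bound follows from an asymptotic band limitation of softmax mixtures. The matching construction adds experts that the hard router never selects. For two-cell teachers on compact domains, we also find the order of the gap at every temperature $\tau\le1$.

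## 1 Introduction

This paper asks how far the linear cost of soft routing can be reduced. A softmax gate blurs each routing interface over a layer of width about $\tau$. Where the regression function jumps, the blur produces squared error of order $\tau$. A student with spare experts can try to cancel that error. We show that cancellation is possible, and we compute its price.

A mixture-of-experts (MoE) model combines experts $f_k$ through logits $a_k$ (Jacobs et al., 1991). Its soft predictor is

$$h(x)=\sum_k p_k(x)f_k(x),\qquad p_k(x)=\frac{e^{a_k(x)/\tau}}{\sum_\ell e^{a_\ell(x)/\tau}}, \tag{1.1}$$

and its hard predictor uses the expert with the largest logit. Write $L_\tau$ and $L_0$ for their population squared risks. Rastegar (2026, Corollary 4.4 and Theorem 4.5) proves that $|L_\tau-L_0|\le C\tau$ when outputs are bounded and the top-two margin has a linear tail.

That estimate compares the two risks at the same parameters. We study the optimized gap $\inf L_\tau-\inf L_0$ for a realizable hard teacher. No choice of parameters or training method can do better than this quantity.

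### 1.1 Contributions

Our main result is the exact asymptotic value of the optimized gap (Theorem 5.1). To bring it down to $\varepsilon\tau$ as $\tau\downarrow0$, it is necessary and sufficient to allow

$$K=\exp\frac{\mathcal J_*+o(1)}{\varepsilon}\qquad\text{and}\qquad B=\exp\exp\frac{\mathcal J_*+o(1)}{\varepsilon}\qquad(\varepsilon\downarrow0).$$

The result holds in every dimension and for any number of teacher cells. It also identifies the limiting routers of asymptotically optimal students.

The second result covers all temperatures (Theorem 5.4). For an effective size $n$ defined in (2.1), the gap is at least a constant times $(n+\tau^{-1}\log n)^{-1}$. This order is attained for two-cell teachers on compact domains.

The third result extends the low-temperature lower bound to curved interfaces and to equicontinuous nonlinear model classes (Theorem 5.5).

### 1.2 Related literature

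The closest work is Rastegar (2026), which proves the upper bound above and the $\Gamma$-convergence of $L_\tau$ to $L_0$. He et al. (2026) give an upper bound for approximating a hard assignment by a dense softmax gate, with surplus experts suppressed by their biases. Classical MoE approximation theory treats smooth or continuous targets without a fixed bound on router slopes (Jiang and Tanner, 1999; Nguyen, Lloyd-Jones and McLachlan, 2016). We know of no earlier determination of the optimized gap as a function of $K$ or $B$.

Logarithmic rates are well known for polynomial approximation under the weight $e^{-|t|}$ (Freud, Giroux and Rahman, 1978; Nevai and Totik, 1986; Lubinsky, 2007; Bizeul and Klartag, 2025). Our logarithm has the same origin, since the reciprocal of a softmax denominator resembles that weight near an interface. Here the student chooses both the exponents and the weight. The sharp constant for this nonlinear class, the double logarithm in $B$, and the variational problem for the router are the new elements.

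Several tools are borrowed. Lemma 3.1 is a classical type of growth estimate (Tijdeman, 1971; Nazarov, 1993), and Nguyen et al. (2026) apply a related Turán–Nazarov inequality to softmax gates. Rescaling approximants to entire functions of exponential type goes back to Bernstein. Lemma 4.1 uses rational approximation by Blaschke products, in the tradition of Newman (1964) and Gonchar (1978).

### 1.3 Organization

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the construction. Section 5 combines them into the main theorems. Section 6 discusses their scope.

## 2 Teacher–student model and notation

Fix a dimension $d\ge1$ and a degree $m\ge0$. An *expert* is a real polynomial on $\mathbb R^d$ of degree at most $m$. Its *size* is the sum of the absolute values of its coefficients. On a compact domain with nonempty interior, this is equivalent to the supremum norm.

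A *logit* is an affine function $a_k(x)=\langle w_k,x\rangle+b_k$ with $\|w_k\|\le1$ and arbitrary bias. Some bound on slopes is needed, since otherwise the router can absorb the temperature.

**Assumption 2.1 (Input law).** The input $X$ has a density $p_X$ on a closed convex set $\mathcal X$ with nonempty interior. The density is continuous on $\mathcal X$ and positive in its interior, and $(1+\|x\|)^jp_X(x)$ is bounded for every $j$.

This covers nondegenerate Gaussian laws and uniform laws on convex bodies.

The teacher $\mu$ is the hard predictor of finitely many distinct logits $a_k^\star$ and experts $f_k^\star$. Call the hyperplanes of the form $\{a_k^\star=a_\ell^\star\}$ *teacher hyperplanes*. Let $\mathcal S$ be the set of interior points of $\mathcal X$ that lie on exactly one teacher hyperplane and at which the one-sided limits $\mu_\pm$ differ. On $\mathcal S$, write $\nu$ for a unit normal, put $[\mu]=\mu_+-\mu_-$, and define the finite measure

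$$d\omega=[\mu]^2\,p_X\,d\mathcal H^{d-1}.$$

**Assumption 2.2 (Discontinuous teacher).** The set $\mathcal S$ is nonempty. Equivalently, $\omega(\mathcal S)>0$.

Both assumptions are in force from now on. For $0<\tau\le1$, let $\mathcal M_\tau(K,B)$ consist of the finite mixtures (1.1) with at most $K$ experts, each of size at most $B$. One of $K,B$ may be infinite. Set

$$\mathcal E_\tau(K,B)=\inf_{h\in\mathcal M_\tau(K,B)}\mathbb E\big[(h(X)-\mu(X))^2\big].$$

If the response $Y$ is square integrable, $\mathbb E[Y\mid X]=\mu(X)$, and the budgets accommodate the teacher, then $\mathcal E_\tau(K,B)=\inf L_\tau-\inf L_0$.

The budgets enter through

$$n_0=\min\{K,\log B\},\qquad n=\min\Big\{K,\ \frac{\log B}{\log(e+\tau\log B)}\Big\}. \tag{2.1}$$

Since $n_0/\log(e+n_0)\le n\le n_0$, we have $\log n\sim\min\{\log K,\log\log B\}$ as $n\to\infty$, uniformly in $\tau$.

The *potential* of a soft router is $U_\tau=\tau\log\sum_ke^{a_k/\tau}$. It is convex and $1$-Lipschitz. For a convex function $U$ on $\mathbb R^d$, define its slope jump on $\mathcal S$ and its interface energy by

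$$\kappa_U(x)=\lim_{s\downarrow0}\frac{U(x+s\nu)+U(x-s\nu)-2U(x)}{s},\qquad \mathcal J(U)=\int_{\mathcal S}\frac{d\omega}{\kappa_U}.$$

Finally, put

$$\mathcal J_*=\inf\{\mathcal J(U):\ U\text{ convex and $1$-Lipschitz}\}. \tag{2.2}$$

For $U^\star=\max_ka_k^\star$, the slope jump between cells $k$ and $\ell$ is $\|w_k^\star-w_\ell^\star\|$. Thus $\mathcal J(U^\star)$ is the coarea integral of Rastegar (2026), weighted by the squared jump of the teacher. Since $\kappa_U\le2$ in (2.2),

$$0<\tfrac12\omega(\mathcal S)\le\mathcal J_*\le\mathcal J(U^\star)<\infty.$$

For a two-cell teacher, taking $U$ to be the distance to the separating hyperplane gives $\mathcal J_*=\omega(\mathcal S)/2$.

We suppress sequence indices in limits. Fourier transforms are normalized by $\hat f(\xi)=\int f(t)e^{-i\xi t}\,dt$.

## 3 Band limitation of the boundary layer

On a line, a soft predictor is a ratio of exponential sums. We first bound the numerator in a complex disc. That bound restricts the frequencies available for approximating a jump.

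### 3.1 Growth of exponential sums

For an entire function $N$, write

$$M_R(N)=\max_{|z|\le R}|N(z)|,\qquad A_R(N)=\frac1{2R}\int_{-R}^R|N(t)|\,dt.$$

**Lemma 3.1 (Growth away from the real axis).**

(a) If $P$ is a polynomial of degree at most $q$, then $M_R(P)\le10^qA_R(P)$.

(b) Let $N(z)=\sum_kP_k(z)e^{\lambda_kz}$ with polynomials $P_k$. Suppose an integer $\ell\ge1$ satisfies $\sum_k(1+\deg P_k)\le\ell$ and $R\max_k|\lambda_k|\le\ell$. Then $M_R(N)\le e^{C\ell}A_R(N)$ for an absolute constant $C$.

*Proof.* By scaling, take $R=1$. The $j$th Legendre coefficient of $P$ has modulus at most $(2j+1)A_1(P)$. Laplace's integral formula bounds the $j$th Legendre polynomial by $(1+\sqrt2)^j$ on the unit disc. Part (a) follows from $(q+1)^2(1+\sqrt2)^q\le10^q$.

For (b), put $M=M_1(N)$. List the exponents with multiplicity and pad the list with zeros, so that $\prod_{i=1}^\ell(\partial-\lambda_i)N=0$. Define

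$$Q(w)=\sum_{j\ge0}N^{(j)}(0)w^j,\qquad \Pi(w)=\prod_{i=1}^\ell(1-\lambda_iw).$$

The differential equation says that $Q\Pi$ is a polynomial of degree less than $\ell$. Its coefficients involve only derivatives of order $j<\ell$, for which Cauchy's estimate gives $|N^{(j)}(0)|\le\ell^jM$. Hence on $|w|\le1/(2\ell)$,

$$|Q\Pi|\le2M(3/2)^\ell,\qquad |\Pi|\ge2^{-\ell}.$$

It follows that $|N^{(j)}(0)|\le2\cdot3^\ell(2\ell)^jM$ for every $j$.

Take $q=600\ell$. For $j>q$ we have $(2\ell)^j/j!\le100^{-j}$, so the Taylor polynomial of degree $q$ approximates $N$ within $50^{-q}M$ on the unit disc. By (a),

$$M\le10^q\big(A_1(N)+50^{-q}M\big)+50^{-q}M\le10^qA_1(N)+M/2.\qquad\square$$

### 3.2 The cost of one jump

In the next proposition, $1/\Lambda$ is the length scale on which we examine the jump.

**Proposition 3.2 (One-dimensional lower bound).** Fix $\kappa>0$, $\gamma\ge0$ and $\mu_\pm\in\mathbb R$. Consider a sequence of tuples $(\Lambda,R,N,D,\bar\mu)$ with the following properties.

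1. $\Lambda\to\infty$, $\inf R>0$, and $\log R\le\Lambda$.
2. $D$ is positive and continuous, and $|\log D(t)|\le\kappa|t|/2$ on $[-R,R]$.
3. $N$ is entire and real on $\mathbb R$, and $\log^+M_R(N)\le(\gamma+o(1))R\Lambda$.
4. The measurable functions $\bar\mu$ are uniformly bounded on $[-R,R]$, and $\bar\mu(u/\Lambda)\to\mu_\pm$ for $\pm u>0$.

Then

$$\liminf\ \Lambda\int_{-R}^R\Big(\frac ND-\bar\mu\Big)^2dt\ \ge\ \frac{(\mu_+-\mu_-)^2}{\kappa+4\gamma}.$$

*Proof.* Put $\eta=(N/D-\bar\mu)\mathbf 1_{[-R,R]}$. After passing to a subsequence, we may assume that $\Lambda\|\eta\|_2^2$ converges to the lower limit and that this limit is finite.

Let $z=x+iy$ lie in the upper half-disc of radius $R$, and let $\mathsf P_z(t)=y/\big(\pi((t-x)^2+y^2)\big)$ be the half-plane Poisson kernel. The maximum principle gives

$$\log|N(z)|\le\int_{-R}^R\mathsf P_z(t)\log^+|N(t)|\,dt+\frac2\pi\arctan\Big(\frac{2Ry}{R^2-|z|^2}\Big)\log^+M_R(N). \tag{3.1}$$

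The factor multiplying $\log^+M_R(N)$ is the harmonic measure of the semicircle.

Set $z=\zeta/\Lambda$, with $\zeta=u+iv$ in a fixed bounded set and $v>0$. The $o(1)$ terms below are uniform on that set. The last term of (3.1) is at most $4\gamma v/\pi+o(1)$. For the first term, use

$$\log^+|N(t)|\le\frac\kappa2|t|+\log\big(C+|\eta(t)|\big),$$

where $C\ge1$ bounds $|\bar\mu|$. Since $\log R\le\Lambda$,

$$\int_{-R}^R|t|\,\mathsf P_z(t)\,dt\le|x|+\frac y\pi\log\Big(1+\frac{4R^2}{y^2}\Big)\le\frac{2v}\pi+o(1).$$

Also $\|\mathsf P_z\|_2^2=\Lambda/(2\pi v)$. The inequalities of Jensen and Cauchy–Schwarz therefore give

$$\int\mathsf P_z\log(C+|\eta|)\le\log\big(C+\|\eta\|_2\|\mathsf P_z\|_2\big)\le\log\big(C'(1+v^{-1/2})\big).$$

Put $W=(\kappa+4\gamma)/\pi$. Combining these estimates and reflecting in the real axis, we obtain

$$|N(\zeta/\Lambda)|\le C'(1+|v|^{-1/2})\,e^{W|v|+o(1)}.$$

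The singular factor is locally integrable, so the mean-value inequality on unit discs removes it. On each bounded set we eventually have $|N(\zeta/\Lambda)|\le C''e^{W|v|}$, with $C''$ independent of the set. By Montel's theorem, a subsequence of $N(\cdot/\Lambda)$ converges locally uniformly to an entire function $G$ with $|G(\zeta)|\le C''e^{W|\operatorname{Im}\zeta|}$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of such a function is supported in $[-W,W]$.

Let $s(u)=\mu_\pm$ for $\pm u>0$. Since $D(u/\Lambda)\to1$, Fatou's lemma gives $\|G-s\|_2^2\le\lim\Lambda\|\eta\|_2^2$. Outside $[-W,W]$, the Fourier transform of $G-s$ has modulus $|\mu_+-\mu_-|/|\xi|$. Plancherel's identity now yields

$$\|G-s\|_2^2\ge\frac1{2\pi}\int_{|\xi|>W}\frac{(\mu_+-\mu_-)^2}{\xi^2}\,d\xi=\frac{(\mu_+-\mu_-)^2}{\kappa+4\gamma}.\qquad\square$$

### 3.3 Integration over the interfaces

We now apply Proposition 3.2 along the normals to $\mathcal S$.

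**Proposition 3.3 (Interface lower bound).** Consider a sequence of triples $(\tau,K,B)$ with $n\to\infty$, and predictors $h\in\mathcal M_\tau(K,B)$. Put $\Lambda=\log n+n\tau$.

(i) There is $c>0$, independent of the sequence, such that $\liminf(\Lambda/\tau)\,\mathbb E(h-\mu)^2\ge c$.

(ii) If $n\tau=o(\log n)$ and $U_\tau-U_\tau(0)\to U$ locally uniformly, then this lower limit is at least $\mathcal J(U)$.

*Proof.* Fix a compact set $E\subset\mathcal S$ with $\omega(E)>0$. For small $\delta\in(0,1]$, the segments $\{x+s\nu:|s|\le\delta\}$, $x\in E$, are disjoint and lie in the interior of $\mathcal X$. Let $p_\delta(x)>0$ be the minimum of $p_X$ on the segment through $x$. Then

$$\frac\Lambda\tau\,\mathbb E(h-\mu)^2\ge\int_Ep_\delta(x)Z(x)\,d\mathcal H^{d-1}(x),\qquad Z(x)=\Lambda\int_{-\delta/\tau}^{\delta/\tau}(h-\mu)^2(x+\tau t\nu)\,dt. \tag{3.2}$$

Fix $x\in E$. To bound $\liminf Z(x)$, we may restrict to a subsequence on which $Z(x)$ is bounded.

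We first write $h$ as a ratio. Let $\bar\lambda$ be the midpoint of the range of $\partial_\nu U_\tau$ on the segment, and set $\lambda_k=\langle w_k,\nu\rangle-\bar\lambda\in[-2,2]$. Then $h(x+\tau t\nu)=N(t)/D(t)$, where

$$D(t)=\sum_kp_k(x)e^{\lambda_kt},\qquad N(t)=\sum_kp_k(x)f_k(x+\tau t\nu)e^{\lambda_kt}.$$

Here $D(0)=1$ and $(\log D)'(t)=\partial_\nu U_\tau(x+\tau t\nu)-\bar\lambda$. Take $R=\min\{n,\delta/\tau\}$ and $\bar\mu(t)=\mu(x+\tau t\nu)$. Conditions 1, 2 and 4 of Proposition 3.2 hold with $\kappa=2$. In case (ii), convexity of $U_\tau$ shows that condition 2 eventually holds also with

$$\kappa_\delta(x)=\frac{U(x+2\delta\nu)-U(x+\delta\nu)}\delta-\frac{U(x-\delta\nu)-U(x-2\delta\nu)}\delta+\delta.$$

This quantity tends to $\kappa_U(x)$ as $\delta\downarrow0$.

We next show that eventually

$$\log^+M_R(N)\le C_1n, \tag{3.3}$$

with $C_1$ depending only on $m$. Since $Z(x)$ is bounded, $A_R(N)\le C_xe^{2n}$, where $C_x$ denotes a constant independent of the sequence index. If $n=K$, then (3.3) follows from Lemma 3.1(b) with $\ell=(m+2)K$.

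Otherwise, put $y=\tau\log B$, so that $\log B=n\log(e+y)$. The size constraint gives $|N(z)|\le C_xBe^{3|z|}$ on $\mathbb C$. If $y\le1$, then $\log B\le2n$ and (3.3) is immediate. If $y>1$, take $q=\lceil60n\rceil$, so that

$$q\tau\ge\frac{60y}{\log(e+y)}\ge e^3\sqrt{e+y}.$$

Apply Cauchy's estimate on $|z|=q$. On $|z|\le1/\tau$, the Taylor polynomial of degree $q$ then differs from $N$ by at most

$$C_xB\Big(\frac{e^3}{q\tau}\Big)^q\le C_xB(e+y)^{-q/2}\le C_x.$$

Lemma 3.1(a) gives (3.3) in this case as well.

Since $n/R=\max\{1,n\tau/\delta\}$, condition 3 holds with $\gamma=C_1/\delta$. In case (ii) it holds with $\gamma=0$. Therefore

$$\liminf Z(x)\ge\frac{[\mu](x)^2}{2+4C_1/\delta}\quad\text{in case (i)},\qquad \liminf Z(x)\ge\frac{[\mu](x)^2}{\kappa_\delta(x)}\quad\text{in case (ii)}.$$

Fatou's lemma in (3.2) proves (i). For (ii), apply it again as $\delta\downarrow0$, and then let $E$ exhaust $\mathcal S$. $\square$

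## 4 Sharpening the layer with unselected experts

The matching construction inserts new logits between each pair of existing ones. These logits never attain the maximum, but they receive softmax weight near an interface. Their experts can therefore correct the logistic profile $\sigma(t)=1/(1+e^{-t})$.

### 4.1 An asymptotically optimal profile

**Lemma 4.1 (Corrected logistic profile).** For every integer $q\ge3$ there is an odd function

$$g_q(t)=\sum_{j=1}^{2q}c_j\frac{e^{\lambda_jt}}{1+e^t},\qquad \lambda_j\in[\tfrac16,\tfrac56],\qquad\sum_j|c_j|\le C^q,$$

with real $c_j$ and an absolute constant $C$, such that $r_q=\mathbf 1_{(0,\infty)}-\sigma-g_q$ satisfies

$$\|r_q\|_2^2\le\frac1{\log q-\log\log q}+\frac1{2\log^2q}. \tag{4.1}$$

*Proof.* We first pass to a problem in rational approximation. Write $u=\sinh\pi\xi$. For $0<\lambda<1$, the Fourier transform of $e^{\lambda t}/(1+e^t)$ is $\pi/\sin\pi(\lambda-i\xi)$. For $\beta=\cos\vartheta$ with $0<\vartheta<\pi/2$, it follows that

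$$\psi_\beta(t):=\frac{e^{(1/2+\vartheta/\pi)t}-e^{(1/2-\vartheta/\pi)t}}{2\sin\vartheta\,(1+e^t)}\qquad\text{satisfies}\qquad\hat\psi_\beta=-i\pi\frac u{u^2+\beta^2}.$$

Since $\widehat{\sigma'}=\pi\xi/\sinh\pi\xi$, the transform of $\mathbf 1_{(0,\infty)}-\sigma$ is $-i\pi F(u)$, where

$$F(u)=\frac1{\operatorname{arsinh}u}-\frac1u.$$

As a function of $u^2$, the quotient $F(u)/u$ is holomorphic off $(-\infty,-1]$, bounded near $-1$, and $O(1/|u|)$ at infinity. For $v>1$, the limit of $\operatorname{arsinh}$ at $iv$ from the right is $\operatorname{arcosh}v+i\pi/2$. Cauchy's formula around the cut gives

$$F(u)=\int_1^\infty\frac{u\,\rho(v)}{u^2+v^2}\,dv,\qquad \rho(v)=\frac2\pi\,\frac{\operatorname{arcosh}v}{\operatorname{arcosh}^2v+\pi^2/4}\in\Big[0,\frac2{\pi^2}\Big]. \tag{4.2}$$

We now approximate the kernel in (4.2). Put

$$\beta_j=\frac12+\frac{j-1}{4q}\quad(1\le j\le q),\qquad b(u)=\prod_{j=1}^q\frac{u+i\beta_j}{u-i\beta_j},\qquad T=\frac{b+b^{-1}}2.$$

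The function $T$ is even, and it takes values in $[-1,1]$ on the real line. For $v\ge1$ we have $b(iv)\ge\exp(2\sum_j\beta_j/v)\ge e^{q/v}$, so $T(iv)\ge\cosh(q/v)$. The partial fraction expansion of $T$ is

$$T(u)=1+\sum_j\frac{t_j}{u^2+\beta_j^2},\qquad t_j=-2\beta_j^2\prod_{l\ne j}\frac{\beta_j+\beta_l}{\beta_j-\beta_l},$$

and $|t_j|\le2(6q)^{q-1}/((j-1)!\,(q-j)!)\le C^q$. Consequently

$$\frac{1-T(u)/T(iv)}{u^2+v^2}=\sum_j\frac{t_j}{T(iv)(\beta_j^2-v^2)}\cdot\frac1{u^2+\beta_j^2}.$$

Multiply by $u\rho(v)$ and integrate over $v\ge1$. This produces real numbers $\alpha_j$, with $|\alpha_j|\le C^q$ after enlarging $C$, such that

$$\Phi(u):=F(u)-\sum_j\frac{\alpha_ju}{u^2+\beta_j^2}=T(u)\int_1^\infty\frac{u\,\rho(v)}{(u^2+v^2)\,T(iv)}\,dv.$$

For $u>0$, the integral gives two bounds:

$$|\Phi(u)|\le F(u)\le\frac1{\operatorname{arsinh}u},\qquad |\Phi(u)|\le\frac{2u}{\pi^2}\int_0^\infty\frac{dv}{v^2\cosh(q/v)}\le\frac uq.$$

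Set $g_q=\sum_j\alpha_j\psi_{\beta_j}$. It has the required form because $\frac12\le\beta_j\le\frac34$. By Plancherel's identity,

$$\|r_q\|_2^2=\int_0^\infty\Phi(\sinh y)^2\,dy\le\int_0^\infty\min\{y^{-2},\,q^{-2}e^{2y}\}\,dy.$$

Splitting the integral at $y=\log q-\log\log q$ gives (4.1). $\square$

The coefficient bound also localizes the correction. Each basis function is at most $e^{-|t|/6}$, so there is an absolute constant $C_2>0$ with

$$|g_q(t)|+|r_q(t)|\le e^{-|t|/12}\qquad(|t|\ge C_2q). \tag{4.3}$$

Together with (4.1), this gives $\|g_q\|_2=O(1)$ and $\|r_q\|_1^2=O(q/\log q)$.

### 4.2 Assembly over a polyhedral partition

Call $U$ a *realizing potential* if it is the maximum of finitely many logits that, with suitable experts, have hard predictor $\mu$ almost everywhere on $\mathcal X$.

**Proposition 4.2 (Upper bound for a realizing potential).** Let $U$ be a realizing potential. Along any sequence with $n\to\infty$ and $n\tau\le\log n$,

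$$\limsup\frac{\log n}\tau\,\mathcal E_\tau(K,B)\le\mathcal J(U).$$

*Proof.* Write $U=\max_ka_k$, with experts $f_k$ and softmax weights $p_k$. Discard redundant logits, so that each is the strict winner on a nonempty open subset of $\mathcal X$. This does not change $U$ on $\mathcal X$, and the remaining slopes are distinct. Put $\Omega_k=\{x\in\mathcal X:a_k(x)=U(x)\}$ and $S_{k\ell}=a_k-a_\ell$.

Take $q=\lfloor n/\log^2n\rfloor$, so that $\log q\sim\log n$ and $q\tau\to0$. Define

$$\tilde h=\sum_kp_kf_k+\sum_{k<\ell}(f_k-f_\ell)(p_k+p_\ell)\,g_q(S_{k\ell}/\tau).$$

We estimate the error of $\tilde h$ and then convert it into an admissible mixture. Since $g_q$ is odd and $p_\ell=(p_k+p_\ell)(1-\sigma(S_{k\ell}/\tau))$, almost everywhere on $\Omega_k$ we have

$$\tilde h-\mu=\sum_{\ell\ne k}(f_\ell-f_k)(p_k+p_\ell)\,r_q(S_{k\ell}/\tau)+\sum_{\substack{i<j\\ i,j\ne k}}(f_i-f_j)(p_i+p_j)\,g_q(S_{ij}/\tau). \tag{4.4}$$

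We first dispose of terms involving three experts. Let $d\varpi=(1+\|x\|)^{2m}p_X\,dx$. For distinct $i,j,k$, we claim that

$$\int|r_q(S_{ki}/\tau)\,r_q(S_{kj}/\tau)|\,d\varpi+\int e^{-2|S_{ki}|/\tau}g_q(S_{ij}/\tau)^2\,d\varpi=o\Big(\frac\tau{\log q}\Big). \tag{4.5}$$

Suppose $w_i,w_j,w_k$ are not collinear. By Assumption 2.1, any two of the three score differences have a bounded joint density under $\varpi$. The left side of (4.5) is then $O(\tau^2\|r_q\|_1^2+\tau^2\|g_q\|_2^2)=O(\tau^2q/\log q)$, which suffices.

If the slopes are collinear, the three tie hyperplanes are parallel. They are distinct, since otherwise one logit would be a convex combination of the other two and could not win strictly. At every point, one of the two score differences in each integrand therefore has modulus at least a fixed positive constant. By (4.3) and $q\tau\to0$, the corresponding factor is at most $e^{-c/\tau}$. The other factor has bounded integral. This proves (4.5).

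On $\Omega_k$ we have $p_i\le e^{-|S_{ki}|/\tau}$. Hence the second sum in (4.4) has squared $L^2(P_X)$ norm $o(\tau/\log q)$, and the cross terms in the square of the first sum contribute $o(\tau/\log q)$. Each diagonal term contributes at most

$$\int_0^\infty r_q(s/\tau)^2A_{k\ell}(s)\,ds,\qquad A_{k\ell}(s)=\int_{\Omega_k\cap\{S_{k\ell}=s\}}\frac{(f_k-f_\ell)^2p_X}{\|w_k-w_\ell\|}\,d\mathcal H^{d-1}.$$

The function $A_{k\ell}$ is bounded. Since $\Omega_k$ is closed, the reverse Fatou lemma gives $\limsup_{s\downarrow0}A_{k\ell}(s)\le A_{k\ell}(0)$. By (4.1), (4.3) and the evenness of $r_q^2$, the diagonal term is at most $(\frac12A_{k\ell}(0)+o(1))\tau/\log q$.

At $\mathcal H^{d-1}$-almost every point of $\Omega_k\cap\Omega_\ell$, the jump of $\mu$ has modulus $|f_k-f_\ell|$ and the slope jump of $U$ is $\|w_k-w_\ell\|$. Thus $\frac12\sum_{k\ne\ell}A_{k\ell}(0)=\mathcal J(U)$, and

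$$\mathbb E(\tilde h-\mu)^2\le(\mathcal J(U)+o(1))\frac\tau{\log q}. \tag{4.6}$$

It remains to build the mixture. For each $k<\ell$ and $1\le j\le2q$, add

$$\text{the logit }\ \lambda_ja_k+(1-\lambda_j)a_\ell-2\tau\log q\quad\text{with the expert }\ q^2c_j(f_k-f_\ell). \tag{4.7}$$

The new slopes have norm at most one. There are $O(q)$ experts, each of size $e^{O(q)}$. Since $q=o(n)$, the enlarged predictor $h$ eventually belongs to $\mathcal M_\tau(K,B)$. The identity

$$(p_k+p_\ell)\frac{e^{\lambda S_{k\ell}/\tau}}{1+e^{S_{k\ell}/\tau}}=p_k^\lambda p_\ell^{1-\lambda}$$

shows that $h=\tilde h/(1+\chi)$, where

$$0\le\chi=q^{-2}\sum_{k<\ell}\sum_jp_k^{\lambda_j}p_\ell^{1-\lambda_j}\le\frac2q\sum_{k<\ell}e^{-|S_{k\ell}|/(6\tau)}.$$

Hence $|h-\mu|\le|\tilde h-\mu|+\chi|\mu|$ and $\mathbb E(\chi\mu)^2=O(\tau/q^2)$. So (4.6) holds for $h$ too. $\square$

**Remark 4.3 (The hard model is unchanged).** Let $\Delta$ be the top-two margin of the original logits. Every logit in (4.7) lies more than $\Delta/6$ below $U$. The added experts are therefore never selected by the hard router. The enlarged routers also satisfy the linear margin-tail condition of Rastegar (2026), with a constant independent of $q$ and $\tau$.

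### 4.3 Optimizing the potential

Proposition 3.3 allows arbitrary convex limits, while Proposition 4.2 needs polyhedral ones. The two classes have the same infimal energy.

**Lemma 4.4 (Polyhedral approximation).** The infimum of $\mathcal J$ over realizing potentials equals $\mathcal J_*$.

*Proof.* Realizing potentials are admissible in (2.2), which gives one inequality. For the other, let $U$ be convex and $1$-Lipschitz with $\mathcal J(U)<\infty$. For small $\varepsilon>0$, put

$$V=(1-2\varepsilon)U+\varepsilon\sqrt{1+\|x\|^2}.$$

This function is strictly convex and $(1-\varepsilon)$-Lipschitz, and $\kappa_V=(1-2\varepsilon)\kappa_U$.

By the theorems of Lusin and Rademacher, there is a nonempty compact set $E\subset\mathcal S$ with $\omega(\mathcal S\setminus E)\le\varepsilon^2$ and two further properties. The restriction of $\kappa_V$ to $E$ is continuous. At each $y\in E$, the restriction of $V$ to the teacher hyperplane through $y$ is differentiable. The subdifferential $\partial V(y)$ is then a segment $[w^-(y),w^+(y)]$ normal to that hyperplane, of length $\kappa_V(y)$.

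Choose a dense sequence $(y_j)$ in $E$ and define

$$V_i(x)=\max_{j\le i,\ \pm}\big\{V(y_j)+\langle w^\pm(y_j),x-y_j\rangle\big\}.$$

Fix $x\in E$, and let $j(i)$ attain the maximum at $x$. By density, $V_i(x)\to V(x)$. Any cluster point $(y,w)$ of the maximizing base points and slopes thus satisfies $w\in\partial V(y)$ and $V(x)=V(y)+\langle w,x-y\rangle$. Strict convexity forces $y=x$.

It follows that $y_{j(i)}\to x$, so these points eventually lie on the same teacher hyperplane as $x$. Both affine functions based at $y_{j(i)}$ then attain the maximum at $x$. Hence

$$\kappa_{V_i}(x)\ge\kappa_V(y_{j(i)})\longrightarrow\kappa_V(x).$$

Now set $U_i=V_i+\varepsilon U^\star$. This is the maximum of the sums of one affine piece of $V_i$ and one function $\varepsilon a_k^\star$, and all these sums have slopes of norm at most one. Assigning the expert $f_k^\star$ to each such sum shows that $U_i$ is a realizing potential. On $\mathcal S$ we have $\kappa_{U_i}\ge\kappa_{V_i}+\varepsilon c_\star$, where $c_\star=\inf_{\mathcal S}\kappa_{U^\star}>0$. The reverse Fatou lemma gives

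$$\limsup_i\mathcal J(U_i)\le\frac{\mathcal J(U)}{1-2\varepsilon}+\frac\varepsilon{c_\star}.$$

Let $\varepsilon\downarrow0$. $\square$

## 5 The optimal soft-to-hard gap

### 5.1 Exact asymptotics

The bounds of Sections 3 and 4 now agree, including their constants.

**Theorem 5.1 (Optimal gap and router selection).** Suppose Assumptions 2.1 and 2.2 hold. Along any sequence $(\tau,K,B)$ with $n\to\infty$ and $n\tau=o(\log n)$,

$$\mathcal E_\tau(K,B)=(\mathcal J_*+o(1))\,\frac\tau{\min\{\log K,\ \log\log B\}}.$$

If predictors in $\mathcal M_\tau(K,B)$ have excess risk $(1+o(1))\mathcal E_\tau(K,B)$, then their normalized potentials $U_\tau-U_\tau(0)$ are precompact under locally uniform convergence. Every cluster point is a minimizer in (2.2).

*Proof.* Proposition 4.2 and Lemma 4.4 give $\limsup\tau^{-1}\mathcal E_\tau(K,B)\log n\le\mathcal J_*$.

Take predictors whose excess risk is within $o(\tau/\log n)$ of the infimum. Their normalized potentials are convex and $1$-Lipschitz, hence precompact by the Arzelà–Ascoli theorem. Along a subsequence on which they converge to $U$, Proposition 3.3(ii) gives

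$$\mathcal J_*\le\mathcal J(U)\le\liminf\frac{\log n}\tau\,\mathcal E_\tau(K,B)\le\mathcal J_*.$$

Every subsequence has a further subsequence of this kind, and $\log n\sim\log n_0$. Both assertions follow. $\square$

By a diagonal argument, the formula also holds when $\tau\downarrow0$ first and the budgets grow afterwards. This gives the requirements on $K$ and $B$ stated in Section 1.1. The constant is explicit in the following two cases.

**Example 5.2 (Two linear experts with Gaussian input).** Let $X\sim\mathcal N(0,I_d)$ and $\|v\|=1$. Let the teacher equal $\beta_1^\top x$ when $\langle v,x\rangle\ge b$ and $\beta_2^\top x$ otherwise, as in Section 7.1 of Rastegar (2026). With $\beta=\beta_1-\beta_2$,

$$\mathcal J_*=\frac{e^{-b^2/2}}{2\sqrt{2\pi}}\Big(\|\beta\|^2+(b^2-1)\langle\beta,v\rangle^2\Big).$$

Since $\|\mathbf 1_{(0,\infty)}-\sigma\|_2^2=2\log2-1$, softening this teacher with logits $\pm(\langle v,x\rangle-b)$ costs $(2\log2-1)\mathcal J_*\tau+o(\tau)$. The best use of $K$ linear experts of unrestricted size replaces $2\log2-1$ by $(1+o(1))/\log K$.

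**Example 5.3 (Several jumps on a line).** Let $d=1$ and $\mathcal S=\{x_1,\dots,x_s\}$. The achievable slope jumps are exactly the nonnegative vectors with $\sum_i\kappa_i\le2$. The Cauchy–Schwarz inequality gives

$$\mathcal J_*=\frac12\Big(\sum_i|[\mu](x_i)|\sqrt{p_X(x_i)}\Big)^2.$$

Every asymptotically optimal router thus divides its slope budget in proportion to $|[\mu](x_i)|\sqrt{p_X(x_i)}$. The hard risk does not determine this allocation, because all positive slope jumps give the same partition.

### 5.2 All temperatures and budgets

When $n$ exceeds $\tau^{-1}\log n$, ordinary polynomial approximation resolves a jump better than the corrected logistic profile. For two-cell teachers on compact domains, the better of these two methods is always optimal up to a constant.

**Theorem 5.4 (Uniform bounds).** There is $c>0$ such that, whenever $0<\tau\le1$ and $n\ge2$,

$$\mathcal E_\tau(K,B)\ge\frac c{n+\tau^{-1}\log n}.$$

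If $\mathcal X$ is compact and the teacher has two cells, there are constants $C$ and $n_1$ such that, whenever $0<\tau\le1$ and $n\ge n_1$,

$$\mathcal E_\tau(K,B)\le\frac C{n+\tau^{-1}\log n}.$$

The constants depend only on the teacher, the input law and $m$.

*Proof.* Proposition 3.3(i) applies to every sequence with $n\to\infty$. It therefore gives the lower bound uniformly for $n$ at least some fixed integer. For smaller $n$, enlarge the budgets until $n$ reaches that integer, use monotonicity of $\mathcal E_\tau$, and reduce $c$.

In the same way, Proposition 4.2 gives the upper bound for large $n$ when $n\tau\le\log n$. Suppose now that $n\tau>\log n$. We must achieve risk $O(1/n)$.

Write $\mu=f_2^\star+(f_1^\star-f_2^\star)\mathbf 1_{\{s>0\}}$ almost everywhere, where $s$ is an affine function with unit slope and $|s|\le A$ on $\mathcal X$. Let $q=\lfloor c_0n\rfloor$ for a small constant $c_0\le1/2$, and put $\varepsilon=1/(q\tau)$. For large $n$ we have $\varepsilon\le1$. The variable $y=(e^{\varepsilon s}-1)/\varepsilon$ has the sign of $s$, lies in a fixed interval, and has uniformly bounded density under $P_X$.

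Truncate the Chebyshev series of the step function on that interval. This gives a polynomial $P$ of degree at most $q$ and size at most $C^q$, with $\mathbb E(P(y)-\mathbf 1_{\{s>0\}})^2\le C/q$. Expanding in powers of $e^{\varepsilon s}$,

$$P(y)=\sum_{j=0}^qc_je^{j\varepsilon s},\qquad\sum_j|c_j|\le(C'q\tau)^q.$$

Use the logit $0$ with the expert $f_2^\star+c_0'(f_1^\star-f_2^\star)$, where $c_0'$ denotes the coefficient with $j=0$. For $1\le j\le q$, use

$$\text{the logit }\ js/q-A-2\tau\log q\quad\text{with the expert }\ q^2e^{A/\tau}c_j(f_1^\star-f_2^\star).$$

The resulting predictor is $\big(f_2^\star+(f_1^\star-f_2^\star)P(y)\big)/(1+\chi)$ with $0\le\chi\le1/q$ on $\mathcal X$. Its excess risk is $O(1/q)$.

There are $q+1\le K$ experts. Since $1/\tau\le q$, the logarithm of each size is at most $C''q\log(e+n\tau)$, with $C''$ independent of the ratio $q/n$. When that ratio is at most $1/C''$, this bound is at most $n\log(e+n\tau)\le\log B$, by (2.1). $\square$

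For these two-cell teachers, the formula of Theorem 5.1 fails when $n\tau/\log n\to\infty$, so its range of validity is optimal in order. At fixed temperature, the gap has order $1/K$ when sizes are unrestricted. It has order $\log\log B/\log B$ when the number of experts is unrestricted.

### 5.3 Nonlinear routers and experts

Inside a thin layer, smooth logits are nearly affine and continuous experts are nearly constant. The lower bound therefore extends beyond the model of Section 2.

In this subsection only, let $\mathcal S$ be any oriented embedded $C^2$ hypersurface in the interior of $\mathcal X$. Let $\mu$ be any Borel function with finite one-sided limits $\mu_\pm$ along its normals, and define $\omega$ as before.

**Theorem 5.5 (Lower bound for equicontinuous classes).** For $K\le\infty$ and $e\le B<\infty$, there are numbers $I(K,B)$, depending otherwise only on $\mu_\pm$, $\mathcal S$ and $p_X$, such that

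$$\liminf_{n_0\to\infty}I(K,B)\log n_0\ge\tfrac12\omega(\mathcal S)$$

and the following holds. Let $\mathcal A$ be a family of $C^1$ logits whose gradients are equicontinuous and have norm at most one. Let $\mathcal F$ be an equicontinuous family of experts with $|f|\le B$. If each $h_\tau$ is a finite mixture at temperature $\tau$ with at most $K$ components from $\mathcal A\times\mathcal F$, then

$$\liminf_{\tau\downarrow0}\tau^{-1}\,\mathbb E(h_\tau-\mu)^2\ge I(K,B).$$

*Proof.* Consider the ratios $N/D$ with

$$D(t)=\sum_k\pi_ke^{\lambda_kt},\qquad N(t)=\sum_k\pi_kc_ke^{\lambda_kt},$$

where $(\pi_k)$ is a finite probability vector with at most $K$ entries, $|\lambda_k|\le1$ and $|c_k|\le B$. For $x\in\mathcal S$, let $\iota(x)$ be the squared $L^2[-n_0,n_0]$ distance from this class to the step function with values $\mu_\pm(x)$. Set $I(K,B)=\int_{\mathcal S}\iota\,p_X\,d\mathcal H^{d-1}$.

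Fix $x$ and the budgets, and let $\tau\downarrow0$. Uniformly in $|t|\le n_0$ and over both families,

$$\frac{a(x+\tau t\nu)-a(x)}\tau=t\langle\nabla a(x),\nu\rangle+o(1),\qquad f(x+\tau t\nu)=f(x)+o(1).$$

Dropping the error terms changes all softmax weights by factors $1+o(1)$, uniformly in the number of components. So $h_\tau(x+\tau t\nu)$ is uniformly within $o(1)$ of a ratio in the class. Now use normal coordinates over compact subsets of $\mathcal S$. Their Jacobians tend to one, and Fatou's lemma gives the stated risk bound.

Next let $n_0\to\infty$, and take any sequence of ratios whose squared distance to the step is $O(1/\log n_0)$. Then $A_{n_0}(N)=O(e^{n_0})$. We also have $\log^+M_{n_0}(N)=O(n_0)$. This follows from Lemma 3.1(b) when $n_0=K$, and from $|N(z)|\le Be^{|z|}$ when $n_0=\log B$.

Proposition 3.2 applies with $R=n_0$, $\Lambda=\log n_0$, $\kappa=2$ and $\gamma=0$. It gives $\liminf\iota(x)\log n_0\ge[\mu](x)^2/2$. A final application of Fatou's lemma completes the proof. $\square$

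By Theorem 5.1, affine logits and polynomial experts already attain the constant $\omega(\mathcal S)/2$ for the two-cell teachers of Section 2 on compact domains.

## 6 Scope and interpretation

The results quantify how far the linear soft-to-hard estimate can be improved for a discontinuous teacher. With fixed budgets, its order in $\tau$ is optimal even after all parameters are refitted. Its coefficient can be made arbitrarily small, but the number of experts must grow exponentially, and their size doubly exponentially, in the reciprocal of that coefficient.

The three theorems differ in generality. The exact constant is proved for polyhedral teachers with polynomial experts. The matching upper bound at all temperatures is proved for two cells and a compact domain. For curved interfaces we prove only the lower bound.

Throughout, the input density is positive at the interface, which corresponds to margin exponent one. Other margin exponents are not treated. The statements concern population approximation, and we do not claim that training finds the cancelling experts of Section 4.
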